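# Efficient Local Planning with Missing Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We study planning in discounted Markov decision processes with local access to a simulator and an *incomplete* feature map. The action-value functions of all policies are linear in $d+k$ features, but the planner receives only $d$ of them and knows nothing about the other $k$. A single missing feature can make the existing guarantees vacuous. We propose an algorithm, *Nested MC-Politex*, that replaces the missing features by the value functions of $O(k)$ policies of its own choice. With $A$ actions and effective horizon $H$, it finds a $\kappa$-optimal policy at query and computational cost $\mathrm{poly}(d)\cdot((k+1)AH/\kappa)^{O(k+1)}$, for a state space of any size. The policy uses the simulator when it acts, at a query cost that does not depend on $d$. We show that the exponent of this cost must be linear in $k$. We also show that for fixed $k$, the factor $\sqrt d$ by which linear planners amplify misspecification can be removed at polynomial cost, with an output policy that needs no simulator. The main tool in the analysis is an *insulation lemma*. It shows that $O(k)$ random deviations from the current policies explore everything that the unseen features could make relevant.

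## 1 Introduction

A planner for a large Markov decision process (MDP) can visit only a small part of the state space, and it relies on features to generalize to the rest. Yin et al. (2022) showed that this can be done efficiently under two conditions. The first is *local access*: the simulator can be restarted from any state that has already appeared. The second is *$Q_\pi$-realizability*: the action-value function of every policy is linear in a given feature map $\phi$ of dimension $d$. If linearity holds only up to an error $\epsilon_\phi$, their Confident MC-Politex algorithm has sub-optimality $\tilde O(\epsilon_\phi\sqrt d\,H)$, where $H$ is the effective horizon.

This guarantee is stable under small perturbations of the features, but it is not stable under omissions. If a designer supplies a thousand correct features and overlooks one, then $\epsilon_\phi$ can be of order $H$ and the bound says nothing. The failure also affects exploration. The algorithm explores by looking for new feature directions, and it cannot see a state that is new only in the omitted coordinate. We therefore ask what a missing feature costs.

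**Definition 1.1 (Missing features).** A feature map *misses $k$ features* if it can be made $Q_\pi$-realizable by appending $k$ real-valued functions of the state-action pair. The planner knows $k$. It receives neither these functions nor a class of candidates for them.

One might expect a cost exponential in the horizon, as in planning without structure, or in the total dimension $d+k$. We show that only $k$ enters the exponent. Our contributions are as follows.

- We propose Nested MC-Politex. For fixed $k$ it finds a $\kappa$-optimal policy at polynomial query and computational cost. The dimension $d$ enters training through a polynomial whose degree does not depend on $k$, and it does not enter the number of queries that the output policy makes. For $k=0$ we recover the sub-optimality bound of Confident MC-Politex.
- At a cost of the same form, we obtain a mixture of ordinary softmax policies in $\phi$ with sub-optimality $2\epsilon_\phi H+\kappa$. Thus misspecification of bounded rank is not amplified by $\sqrt d$. For general misspecification, such a guarantee requires $\exp(\Omega(d))$ queries (Weisz et al., 2022).
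- We prove that a near-optimal output policy must in general use the simulator, and that its cost per action has exponent $\Omega(k)$. This holds after any amount of training that is independent of the number of states.

## 2 Related work

Table 1 lists the closest results, with $A$ the number of actions.

**Table 1.** Dependence on what the planner is given. Accuracy, confidence and norm parameters are suppressed.

| Work | Structure | Given | Cost |
|---|---|---|---|
| Kearns et al. (2002) | none | nothing | exponential in $H$ |
| Yin et al. (2022); Weisz et al. (2022) | $Q_\pi$ linear in $d$ features | all features | $\mathrm{poly}(d,A,H)$ |
| Dann et al. (2021) | transitions of rank $k$ | policy class $\Pi$ | $(AH)^{O(k)}\log\lvert\Pi\rvert$ episodes |
| **This work** | $Q_\pi$ linear in $d+k$ features | $d$ features | $\mathrm{poly}(d)\,((k+1)AH)^{O(k+1)}$ |

**Complete features.** Du et al. (2020) and Lattimore et al. (2020) studied $Q_\pi$-realizability with a generative model and identified the $\sqrt d$ amplification of misspecification. Yin et al. (2022) introduced the growing core set and the virtual policies that we build on. Weisz et al. (2022) improved their query cost and showed that sub-optimality $\kappa$ can require $\exp(\Omega(d\epsilon_\phi^2H^2/\kappa^2))$ queries. Later work removes the simulator (Weisz et al., 2023; Mhammedi, 2025; Ke et al., 2026) or assumes realizability for fewer policies (Karimi and Tan, 2025). In all of these works the learner has the whole feature map.

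**Unknown features.** Representation learning for low-rank MDPs assumes a class that contains the features (Agarwal et al., 2020). Dann et al. (2021) do without such a class. They compete with a given policy class at a cost exponential in the rank of the transitions, and they show that this dependence is necessary. We have no policy class, the transitions may have any rank, and the known features must stay out of the exponent. Our lower bound adapts their contextual combination lock to planners with resets. Kim et al. (2025) study linear bandits with unobserved features. They augment the features over a finite list of arms, and such a list is not available under local access.

**Rollouts as features.** Nested rollouts are an established search method (Yan et al., 2004; Cazenave, 2009). Value functions of earlier policies have been proposed as a basis for representations (Dabney et al., 2021). Growing a set of rows and a set of columns of an unknown low-rank matrix is familiar from automata learning (Beimel et al., 2000). Our algorithm uses all three ideas. The new parts are the bounds, in terms of $k$, on the nesting depth, the exploration depth and the extrapolation error.

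## 3 Preliminaries

The MDP is $(\mathcal S,\mathcal A,r,P,\rho,\gamma)$. The state space is countable, there are $A\ge2$ actions, rewards lie in $[0,1]$, $\rho$ is the initial state, and $H=1/(1-\gamma)$. Policies are stationary and may be randomized. We write $V_\pi,Q_\pi,V^*$ for the usual value functions, $\pi^*$ for an optimal policy, and $z=(s,a)$ for a state-action pair. We set $q_\pi=Q_\pi/H\in[0,1]$. Unmarked vector norms are Euclidean, and $[n]=\{1,\dots,n\}$.

A query at $(s,a)$ is allowed once $s$ has been seen. It returns $r(s,a)$ and a fresh sample from $P(\cdot\mid s,a)$. A *rollout* of $\pi$ from $z$ draws $T\ge0$ with $\mathbb P(T=n)=(1-\gamma)\gamma^n$, starts at $(s_0,a_0)=z$, follows $\pi$, and returns $r(s_T,a_T)$. The result lies in $[0,1]$ and has mean $q_\pi(z)$.

**Costs.** The planner outputs a uniform mixture $\bar\pi$ of policies, and $V_{\bar\pi}$ is the average of their values. Each policy is a procedure that receives a state, may query the simulator, and returns an action. Calls use fresh randomness, so the procedure defines a stationary policy.

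The *training cost* is the expected number of queries made before the output is produced. The *per-action cost* is the largest expected number of queries in one call, over all states and all policies that can be output. Computation is counted in real arithmetic operations.

**Linear function approximation.** The planner can evaluate $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ at any state it has seen, in time $\mathrm{poly}(d)$.

**Assumption 1 (Bounded features).** $\|\phi(z)\|\le1$ for all $z$.

**Assumption 2 ($Q_\pi$-realizability with $k$ missing features).** There are $b>0$, $\epsilon\ge0$ and a map $\psi:\mathcal S\times\mathcal A\to\mathbb R^k$ with the following property. For every policy $\pi$ there are $w_\pi\in\mathbb R^d$ with $\|w_\pi\|\le b$ and $u_\pi\in\mathbb R^k$ such that
$$|Q_\pi(z)-w_\pi^\top\phi(z)-u_\pi^\top\psi(z)|\le\epsilon\qquad\text{for all }z.$$

The planner knows $k$, $b$ and $\epsilon$, but not $\psi$. No bound is placed on $\psi$ or $u_\pi$. Definition 1.1 corresponds to $\epsilon=0$. The error of the given features alone,
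$$\epsilon_\phi=\sup_\pi\inf_w\|Q_\pi-w^\top\phi\|_\infty,$$
may be large.

## 4 Algorithm

The algorithm maintains two lists, one of state-action pairs and one of policies.

**Core set.** The core set $\mathcal C$ is a list of pairs, with repetitions allowed. Let $\Phi$ be the matrix whose rows are their features, and put
$$\Sigma=\Phi^\top\Phi+\lambda I,\qquad \ell(z)=\phi(z)^\top\Sigma^{-1}\phi(z).$$
Following Yin et al. (2022), we call $z$ *good* if $\ell(z)\le1$.

**Core policies.** The value functions of the core policies $\mu_1,\dots,\mu_m$ serve as extra features. For $v\in\mathbb R^d$ and $c\in\mathbb R^m$, the policy $\mathrm{Pol}(v,c)$ acts at $s$ as follows. For each $a$ and $i$ it computes the mean $y_i(a)$ of $n_{\rm act}$ rollouts of $\mu_i$ from $(s,a)$. It then draws $a$ with probability proportional to
$$\exp\Big(v^\top\phi(s,a)+\sum_{i\le m}c_i\,y_i(a)\Big).$$
Each $\mu_i$ has this form itself and uses only $\mu_1,\dots,\mu_{i-1}$. The Monte Carlo noise is part of the definition of these policies, so Assumption 2 applies to them as they are implemented.

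**Parameters.** The inputs are an accuracy $\zeta\in(0,1/7]$, a threshold $\tau\ge1$ and a failure probability $\delta\in(0,1)$. They determine
$$
\begin{gathered}
\lambda=\frac{\zeta^2}{(2k+1)^2b^2},\qquad D=\log\Big(1+\frac{4k^2}{\zeta^2}\Big),\qquad \beta=1+\lceil4kD\rceil,\\
L=1+\Big\lceil k\Big(4+\frac{2D}{\log(1+\tau)}\Big)\Big\rceil,\qquad C=\beta+2\big\lceil d\,(4+3\log(1+1/\lambda))\big\rceil,\\
\Lambda=1+\sqrt{L\tau},\qquad \xi=\frac{\zeta}{\sqrt C},\qquad K=\Big\lceil\frac{\log A}{\zeta^2}\Big\rceil,\qquad p=\frac{\zeta}{HKA}.
\end{gathered}
$$
Here $C$ and $L$ cap the lengths of the two lists, and $K$ is the number of policy updates. The sample sizes are
$$n_{\rm act}=\lceil(2AK\Lambda)^2\rceil,\qquad n_{\rm probe}=\Big\lceil\frac{C^{3/2}}{p^{L}}\log\frac{2(C+L)}{\delta}\Big\rceil,\qquad n_{\rm est}=\Big\lceil\frac{\log(4N/\delta)}{\xi^2}\Big\rceil,$$
where $N=(C+L)KL\,(C+(L+1)A\,n_{\rm probe})$. An *estimate* $\hat q_\pi(z)$ is the mean of $n_{\rm est}$ fresh rollouts.

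### 4.1 Subroutine: Probe

The subroutine receives policies $\pi_1,\dots,\pi_K$ and coefficients $(v_t,c_t)$. It searches for a pair that is not good, or at which
$$f_t=v_t^\top\phi+\sum_i c_{t,i}\,q_{\mu_i}$$
is far from $q_{\pi_t}$ for some $t$.

A *hop* from $s$ draws $t\in[K]$ and $a\in\mathcal A$ uniformly, and draws $T\ge1$ with $\mathbb P(T=n)=(1-\gamma)\gamma^{n-1}$. It takes action $a$ at $s_0=s$, then follows $\pi_t$, and ends at $s_T$.

The *start list* consists of $\rho$ and the states of the pairs in $\mathcal C$. A *probe path* begins at a uniformly chosen entry of the start list and makes $L$ consecutive hops. We say that it *visits* its starting state and the $L$ endpoints.

**Algorithm 1: Probe**

1. Draw $n_{\rm probe}$ independent probe paths.
2. For each visited state $s$ and each action $a$, put $z=(s,a)$ and run two tests in order.
   - *Feature test.* If $\ell(z)>1$, return (uncertain, $z$).
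   - *Residual test.* If $|\hat q_{\pi_t}(z)-v_t^\top\phi(z)-\sum_ic_{t,i}\hat q_{\mu_i}(z)|>55\Lambda\zeta\sqrt\beta$ for some $t\in[K]$, return (uncertain, $z$).
3. Return done.

### 4.2 Policy iteration

We use the Politex update (Even-Dar et al., 2009; Abbasi-Yadkori et al., 2019). To evaluate $\pi_t$, we compute estimates on the core set and minimize the ridge objective
$$J_t(v,c)=\sum_{z\in\mathcal C}\Big(\hat q_{\pi_t}(z)-v^\top\phi(z)-\sum_ic_i\hat q_{\mu_i}(z)\Big)^2+\lambda\|v\|^2+CL\zeta^2\|c\|^2 .$$
A policy that cannot be fitted becomes a new feature.

**Algorithm 2: Nested MC-Politex**

1. Start with $\mathcal C$ empty and $m=0$.
2. If $|\mathcal C|=C$ or $m=L$, abort and return the uniform policy. $\quad(*)$
3. For $t=1,\dots,K$:
   - Set $\pi_t=\mathrm{Pol}\big(\zeta\sum_{j<t}v_j,\ \zeta\sum_{j<t}c_j\big)$, and let $(v_t,c_t)$ minimize $J_t$.
   - If $J_t(v_t,c_t)>16C\Lambda^2\zeta^2$, reject the fit, append $\pi_t$ to the core policies, and go to $(*)$.
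4. Run Probe. If it returns (uncertain, $z$), append $z$ to $\mathcal C$ and go to $(*)$.
5. Return the uniform mixture $\bar\pi$ of $\pi_1,\dots,\pi_K$.

Each pass beyond line $(*)$ is a *loop*. There are at most $C+L$ loops, and at most $N$ estimates are computed in total. An accepted fit has $L\|c_t\|^2\le16\Lambda^2$. Since $m<L$, it satisfies
$$\|c_t\|_1\le4\Lambda. \tag{1}$$

## 5 Theoretical guarantees

All constants hidden in $O(\cdot)$, and the degrees of all polynomials, are absolute.

**Theorem 5.1 (Main result for Nested MC-Politex).** Let Assumptions 1 and 2 hold.

(i) Let $\kappa\in(0,1]$. Suppose that $\epsilon=0$, or more generally that
$$\epsilon\sqrt{(d+1)\log(2+b)}\le\Big(\frac{\kappa}{2(k+1)H}\Big)^{c_0}$$
for a sufficiently large absolute constant $c_0$. Then $\zeta$ and $\tau$ can be chosen so that $V^*(\rho)-V_{\bar\pi}(\rho)\le\kappa$ with probability at least $1-\delta$. The training cost and the per-action cost are at most
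$$\mathrm{poly}\Big(d,\log(2+b),\log\frac1\delta\Big)\Big(\frac{(k+1)AH}{\kappa}\Big)^{O(k+1)}\qquad\text{and}\qquad\Big(\frac{(k+1)AH}{\kappa}\Big)^{O(k)},$$
respectively. The expected computation, in training and in each call, obeys a bound of the first form.

(ii) For any $\epsilon\in(0,1]$, we can guarantee with probability at least $1-\delta$ that
$$V^*(\rho)-V_{\bar\pi}(\rho)\le\tilde O\big((k+1)^2\sqrt{d+k+1}\;\epsilon H\big),$$
where $\tilde O$ hides powers of logarithms of $H/\epsilon$ and $b$. The costs are as in (i), with $\epsilon$ in place of $\kappa$ and with $k\log(2H/\epsilon)$ in place of $k$ in the exponents.

We prove Theorem 5.1 in Appendix D. The next result, proved in Appendix E, applies when no simulator is available after training.

**Theorem 5.2 (Simulator-free output).** Under the conditions of Theorem 5.1(i), there is a planner with a training cost of the same form that outputs a mixture $\bar\sigma$ of policies $\sigma(a\mid s)\propto\exp(v^\top\phi(s,a))$. With probability at least $1-\delta$,
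$$V^*(\rho)-V_{\bar\sigma}(\rho)\le2\epsilon_\phi H+\kappa .$$
The planner does not need to know $\epsilon_\phi$. Its computation is as in Theorem 5.1(i), plus polynomially many linear programs of polynomial size.

The lower bound is proved in Appendix F.

**Theorem 5.3 (Lower bound).** Fix $A\ge2$, $\gamma$ and $1\le k\le\gamma H$. Consider all finite MDPs that satisfy Assumptions 1 and 2 with $d=1$, $b=H$ and $\epsilon=0$. Suppose that on each of them a planner has training cost at most $T_0<\infty$, has per-action cost at most $T$, and achieves sub-optimality at most $H/60$ with probability at least $0.9$. Then, whatever the value of $T_0$,
$$T\ge\frac{A}{50}\Big(\frac{\gamma(A-1)H}{k}\Big)^{k-1}.$$

**Query and computational costs.** Theorem 5.3 extends to every $d\ge1$ by padding the features with zeros. For a small constant $\kappa$, large $H$ and $2\le k\le\sqrt H$, the optimal per-action cost is therefore $(AH)^{\Theta(k)}$, uniformly in $d$. We have not optimized the constants in the exponents.

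**Sub-optimality.** When $\epsilon=0$, the bound of Yin et al. (2022) for the given features is $\tilde O(\epsilon_\phi\sqrt d\,H)$. Theorem 5.2 reduces this to $2\epsilon_\phi H+\kappa$ in the same offline setting. Theorem 5.1 reduces it to $\kappa$ by using the simulator at run time.

**Proof sketch.** The analysis assumes that the parameters satisfy
$$(2k+1)\epsilon/H\le\xi. \tag{2}$$

**Step 1: Bound the two lists.** A rejected policy supplies a new direction in the $k$-dimensional space of the weights $u_\pi$. For $\tau=1/\zeta$ and small $\zeta$, this happens only $O(k)$ times, which bounds the nesting depth.

The core set needs more care. The usual extrapolation bound loses a factor $\sqrt d$, and the nesting would raise this loss to the power $k$. We avoid it by tracking the part of $\psi$ that ridge regression on $\phi$ leaves unexplained. A determinant argument shows that the residual test, whose threshold does not involve $d$, fills less than half of the core set's capacity.

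**Lemma 5.4.** Suppose that (2) holds and that every estimate is within $\xi$ of its mean. Then Algorithm 2 does not abort.

**Step 2: Insulate the unexplored states.** At termination, probe paths rarely visit the set $E$ where the tests would fail. The optimal policy might still visit $E$ often. We surround $E$ by nested sets, defined by the number of hops needed to reach it. If the behavior inside each set had a large effect on the values outside it, we would obtain a nearly triangular matrix of value differences. Probe paths also start from the core set, and this lets us cancel the contribution of $\phi$ to the matrix. What remains has rank at most $k$, so there cannot be many such sets.

**Lemma 5.5 (Insulation).** Suppose that (2) holds. Fix policies $\pi_1,\dots,\pi_K$ and a core set with $|\mathcal C|<C$. Let $E\subseteq\mathcal S$ be such that all pairs $(s,a)$ with $s\notin E$ are good. Suppose that a probe path visits $E$ with probability less than $p^LC^{-3/2}$. Then there is a set $B\supseteq E$ with $\rho\notin B$ such that, for every $t$ and every policy $\tilde\pi$ that agrees with $\pi_t$ outside $B$,
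$$|q_{\tilde\pi}(s,a)-q_{\pi_t}(s,a)|\le8\Lambda\zeta\qquad\text{for all }s\notin B,\ a\in\mathcal A .$$

**Step 3: Virtual policies.** We compare $\pi_t$ with a virtual policy that follows $\pi_t$ outside $B$ and acts optimally inside $B$. The virtual policies have no regret inside $B$. Outside $B$, Lemma 5.5 shows that $f_t$ approximates their values, so the regret bound for exponential weights applies.

## 6 Conclusion

Local planning under $Q_\pi$-realizability remains polynomial when a bounded number of features is missing. The exponent of the cost is linear in that number and independent of the number of known features. We do not know whether the dependence on $1/\kappa$ can be reduced to a fixed power. We also do not know whether the logarithm in the exponent of Theorem 5.1(ii) is necessary.

# Appendix

## A Auxiliary lemmas

The first lemma is the barycentric spanner argument of Awerbuch and Kleinberg (2008).

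**Lemma A.1.** Let $F$ be a uniformly bounded family of real functions whose span has dimension at most $k$. Then there are at most $k$ members of $F$ such that every member of $F$ is a linear combination of them with coefficients in $[-2,2]$.

*Proof.* The family is bounded in its span. Choose a basis from $F$ whose absolute determinant is at least half of the supremum over all such bases, and apply Cramer's rule. ∎

**Lemma A.2 (Normal form).** Let $b_0=(2k+1)b$. Under Assumption 2 and (2), we can choose $\psi$, $w_\pi$ and $u_\pi$ so that, for all $\pi$ and $z$,
$$\|\psi(z)\|\le1,\qquad\|w_\pi\|\le b_0,\qquad\|u_\pi\|\le2k,\qquad|q_\pi(z)-w_\pi^\top\phi(z)-u_\pi^\top\psi(z)|\le\xi .$$

*Proof.* For $k=0$, divide Assumption 2 by $H$. For $k\ge1$, apply Lemma A.1 to the functions $u_\pi^\top\psi$, which are bounded by $H+b+\epsilon$. This gives policies $\pi^1,\dots,\pi^k$ such that for every $\pi$ we have $u_\pi^\top\psi=\sum_i\alpha_iu_{\pi^i}^\top\psi$ with $|\alpha_i|\le2$. Hence
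$$\Big\|Q_\pi-\Big(w_\pi-\sum_i\alpha_iw_{\pi^i}\Big)^{\!\top}\phi-\sum_i\alpha_iQ_{\pi^i}\Big\|_\infty\le(2k+1)\epsilon .$$
Divide by $H$. Take $(q_{\pi^i})_i/\sqrt k$ as the new $\psi$ and $\sqrt k\,\alpha$ as the new $u_\pi$. ∎

Appendices B and C use this normal form. Note that $\sqrt\lambda\,b_0=\zeta$. For $k\ge1$ we put $\lambda_1=\zeta^2/(4k^2)$, so that $D=\log(1+1/\lambda_1)$.

Part (b) of the next lemma is the potential argument used by Russo and Van Roy (2013) and Yin et al. (2022), in a form suited to large $\tau$.

**Lemma A.3.** Let $x_1,\dots,x_n\in\mathbb R^{d'}$ have norm at most $1$. Let $\lambda'>0$, $\tau'\ge1$ and $\Sigma_j=\lambda'I+\sum_{i<j}x_ix_i^\top$.

(a) If $x^\top\Sigma_{n+1}^{-1}x\le\tau'$, then the coefficients $c_i=x_i^\top\Sigma_{n+1}^{-1}x$ satisfy $\|c\|^2\le\tau'$ and $\|x-\sum_ic_ix_i\|^2\le\lambda'\tau'$.

(b) If $x_j^\top\Sigma_j^{-1}x_j>\tau'$ for all $j$, then $n\le d'\Big(4+\dfrac{2\log(1+1/\lambda')}{\log(1+\tau')}\Big)$.

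*Proof.* (a) We have $x-\sum_ic_ix_i=\lambda'\Sigma_{n+1}^{-1}x$ and $\|c\|^2+\lambda'\|\Sigma_{n+1}^{-1}x\|^2=x^\top\Sigma_{n+1}^{-1}x$.

(b) We may assume $d'\ge1$ and $y:=n/d'\ge4$. The matrix determinant lemma and the AM–GM inequality give
$$(1+\tau')^n\le\det(\Sigma_{n+1}/\lambda')\le(1+y/\lambda')^{d'}.$$
Since $y\le2^{y/2}\le(1+\tau')^{y/2}$, it follows that $(1+\tau')^{y}\le y(1+1/\lambda')\le(1+\tau')^{y/2}(1+1/\lambda')$. Take logarithms. ∎

With $(d',\lambda',\tau')=(k,\lambda_1,\tau)$, part (b) gives $n\le L-1$.

Now let $g$ assign a number to each entry of $\mathcal C$ and to one further pair $z$. Write $g_{\mathcal C}$ for the vector of its values on $\mathcal C$, and define
$$h(z)=\Phi\Sigma^{-1}\phi(z),\qquad(Rg)(z)=g(z)-h(z)^\top g_{\mathcal C},\qquad\|g\|_{\mathcal C}^2=\min_v\big\{\|g_{\mathcal C}-\Phi v\|^2+\lambda\|v\|^2\big\}.$$
The minimizer is $\hat v=\Sigma^{-1}\Phi^\top g_{\mathcal C}$, so $(Rg)(z)=g(z)-\hat v^\top\phi(z)$ is the prediction error of ridge regression. The operator $R$ is linear. The minimum equals $g_{\mathcal C}^\top(I-\Phi\Sigma^{-1}\Phi^\top)g_{\mathcal C}$, so $\|\cdot\|_{\mathcal C}$ is a seminorm. We write $\bar\psi=R\psi$, with $R$ applied to each coordinate.

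**Lemma A.4.** (a) Appending $z$ to $\mathcal C$ increases $\|g\|_{\mathcal C}^2$ by $(Rg)(z)^2/(1+\ell(z))$.

(b) Let $|\mathcal C|\le C$ and let $z$ be good. Then $\|h(z)\|_1\le\sqrt C$. Moreover, if $g=w^\top\phi+e$, then
$$\|g\|_{\mathcal C}\le\sqrt\lambda\|w\|+\sqrt C\|e\|_\infty,\qquad|(Rg)(z)|\le\sqrt\lambda\|w\|+2\sqrt C\|e\|_\infty .$$

*Proof.* (a) The old objective at $\hat v+x$ equals $\|g\|_{\mathcal C}^2+x^\top\Sigma x$. The minimum over $x$ of $x^\top\Sigma x+((Rg)(z)-\phi(z)^\top x)^2$ is $(Rg)(z)^2/(1+\ell(z))$.

(b) Lemma A.3(a) gives $\|h(z)\|\le1$ and $\|\phi(z)-\Phi^\top h(z)\|\le\sqrt\lambda$. These imply the bounds on $\|h(z)\|_1$ and on $(Rg)(z)$. For the seminorm, take $v=w$. ∎

We also use two standard facts. The first is the performance difference lemma (Kakade and Langford, 2002). If $\nu_\pi$ is the normalized discounted state occupancy of $\pi$ from $\rho$, then
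$$V_\pi(\rho)-V_{\pi'}(\rho)=H^2\,\mathbb E_{s\sim\nu_\pi}\big\langle\pi(\cdot|s)-\pi'(\cdot|s),\,q_{\pi'}(s,\cdot)\big\rangle. \tag{3}$$

The second is the regret bound for exponential weights (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2, rescaled). Let $g_1,\dots,g_K\in[-1,2]^{\mathcal A}$, let $\sigma_t\propto\exp(\zeta\sum_{j<t}g_j)$, and let $K\ge\zeta^{-2}\log A$. Then every distribution $\sigma$ on $\mathcal A$ satisfies
$$\frac1K\sum_t\langle\sigma-\sigma_t,g_t\rangle\le\frac{\log A}{\zeta K}+\frac{9\zeta}8\le3\zeta. \tag{4}$$

## B Proof of Lemma 5.4

During each loop, $|\mathcal C|<C$ and $m<L$. Given a policy $\pi$ and coefficients $c$, put $g=\hat q_\pi-\sum_ic_i\hat q_{\mu_i}$. The normal form and the accuracy of the estimates give
$$g=w^\top\phi+u^\top\psi+e,\qquad w=w_\pi-\sum_ic_iw_{\mu_i},\qquad u=u_\pi-\sum_ic_iu_{\mu_i}, \tag{5}$$
with $\|e\|_\infty\le2\xi(1+\|c\|_1)$.

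### B.1 The core policies

Let $k\ge1$, and write $x_\pi=u_\pi/(2k)$, a vector of norm at most $1$. Suppose that the policy $\pi=\pi_t$ being fitted satisfies
$$x_\pi^\top\Big(\lambda_1I+\sum_{i\le m}x_{\mu_i}x_{\mu_i}^\top\Big)^{-1}x_\pi\le\tau. \tag{6}$$
By Lemma A.3(a), there is $c$ with $\|c\|^2\le\tau$ for which the vector $u$ in (5) satisfies
$$\|u\|\le2k\sqrt{\lambda_1\tau}=\zeta\sqrt\tau\le\Lambda\zeta .$$
We also have $1+\|c\|_1\le\Lambda$. Hence $\|w\|\le\Lambda b_0$, and $|g-w^\top\phi|\le3\Lambda\zeta$ on $\mathcal C$. Therefore
$$J_t(w,c)\le9C\Lambda^2\zeta^2+\Lambda^2\zeta^2+CL\tau\zeta^2\le11C\Lambda^2\zeta^2,$$
and the fit is accepted.

Every core policy thus violates (6) when it is added. By Lemma A.3(b), at most $L-1$ are added. If $k=0$, the same calculation with $c=0$ shows that no fit is rejected.

### B.2 The core set

Consider the pairs added by the feature test. Removing the other pairs from $\Sigma$ can only increase $\ell$. So Lemma A.3(b) with $\tau'=1$ bounds their number by $d(4+3\log(1+1/\lambda))<C/2$.

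Now suppose that the residual test adds $z$ because of the policy $\pi_t$. The pair $z$ has passed the feature test, so it is good. Form $g$ with $\pi=\pi_t$ and $c=c_t$. On $\mathcal C$ use the estimates that appear in $J_t$, and at $z$ use those from the test. By (1), the terms in (5) satisfy
$$\|w\|\le5\Lambda b_0,\qquad\|u\|\le10k\Lambda,\qquad\|e\|_\infty\le10\Lambda\xi .$$
The vector $v_t$ is the ridge fit of $g_{\mathcal C}$. Since the fit was accepted and the test fired,
$$\|g\|_{\mathcal C}\le4\Lambda\zeta\sqrt C,\qquad|(Rg)(z)|>55\Lambda\zeta\sqrt\beta .$$
By Lemma A.4(b), $w^\top\phi+e$ has seminorm at most $15\Lambda\zeta$ and prediction error at most $25\Lambda\zeta$ at $z$. Subtracting it from $g$ gives
$$\|u^\top\psi\|_{\mathcal C}\le19\Lambda\zeta\sqrt C,\qquad|u^\top\bar\psi(z)|>30\Lambda\zeta\sqrt\beta. \tag{7}$$
For $k=0$ this is impossible, so assume $k\ge1$.

Let $U_{\mathcal C}$ be the symmetric $k\times k$ matrix defined by
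$$x^\top U_{\mathcal C}\,x=\|x^\top\psi\|_{\mathcal C}^2+C\lambda_1\|x\|^2 .$$
By Lemma A.4(a), appending any pair $z$ adds $\bar\psi(z)\bar\psi(z)^\top/(1+\ell(z))$ to $U_{\mathcal C}$. In particular, its determinant never decreases.

When (7) holds, $u^\top U_{\mathcal C}u\le(361+25)C\Lambda^2\zeta^2$. The Cauchy–Schwarz inequality then gives
$$\bar\psi(z)^\top U_{\mathcal C}^{-1}\bar\psi(z)\ge\frac{(u^\top\bar\psi(z))^2}{u^\top U_{\mathcal C}u}\ge\frac{900\beta}{386\,C}\ge\frac{2\beta}{C}.$$
Since $\ell(z)\le1$ and $\beta\le C$, such an addition increases $\log\det U_{\mathcal C}$ by at least $\log(1+\beta/C)\ge\beta/(2C)$.

As long as $|\mathcal C|\le C$, we have $C\lambda_1I\preceq U_{\mathcal C}\preceq C(1+\lambda_1)I$. The total increase of $\log\det U_{\mathcal C}$ is therefore at most $kD$. So the residual test adds at most $2CkD/\beta<C/2$ pairs. The two tests together add fewer than $C$ pairs. ∎

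## C Proof of Lemma 5.5

Let $W(\cdot\mid s)$ be the law of the endpoint of a hop from $s$.

Suppose that $\tilde\pi$ agrees with $\pi_t$ outside a set $B'$. Couple their trajectories from $(s,a)$ until the first time $n\ge1$ at which $s_n\in B'$. Their normalized returns differ by at most $\gamma^n$. A hop chooses this $t$ and $a$ with probability $1/(KA)$, so
$$|q_{\tilde\pi}(s,a)-q_{\pi_t}(s,a)|\le\sum_{n\ge1}\gamma^n\,\mathbb P_{\pi_t}(s_n\in B'\mid s,a)\le HKA\,W(B'\mid s). \tag{8}$$

**The nested sets.** Put $p_j=p$ for $0\le j\le L-2$, and $p_{L-1}=p/\sqrt C$. Define
$$B_0=E,\qquad B_{j+1}=B_j\cup\{s:W(B_j\mid s)>p_j\}.$$
By induction on $j$, a sequence of $j$ hops started in $B_j$ visits $E$ with probability at least $\prod_{i<j}p_i$. The start list has at most $C$ entries. If one of them were in $B_L$, a probe path would visit $E$ with probability at least $p^LC^{-3/2}$. Hence no start state lies in $B_L$.

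We claim that one of $B_0,\dots,B_{L-1}$ can serve as $B$. Suppose not. Then for each $j\in\{0,\dots,L-1\}$ there are an index $t_j$, a policy $\tilde\pi^j$ that agrees with $\pi_{t_j}$ outside $B_j$, and a pair $z_j$ whose state is outside $B_j$, such that $g_j=q_{\tilde\pi^j}-q_{\pi_{t_j}}$ satisfies
$$|g_j(z_j)|>8\Lambda\zeta .$$
All the pairs $z_j$ are good, because $B_j\supseteq E$.

For $i>j$, the state of $z_i$ is outside $B_{j+1}$. Also, every start state $s$ has $W(B_j\mid s)\le W(B_{L-1}\mid s)\le p/\sqrt C$. Hence (8) gives
$$|g_j(z_i)|\le\zeta\quad(i>j),\qquad\qquad|g_j(z)|\le\xi\quad(z\in\mathcal C). \tag{9}$$

**Removing the known features.** By the normal form, $g_j=w_j^\top\phi+u_j^\top\psi+e_j$ with $\|w_j\|\le2b_0$ and $\|e_j\|_\infty\le2\xi$. At a good pair $z$,
$$g_j(z)-u_j^\top\bar\psi(z)=h(z)^\top(g_j)_{\mathcal C}+R(w_j^\top\phi+e_j)(z).$$
By (9) and Lemma A.4(b), the two terms on the right are at most $\zeta$ and $6\zeta$ in absolute value.

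The matrix $G_{ij}=u_j^\top\bar\psi(z_i)$ therefore has rank at most $k$ and satisfies $|G_{ij}-g_j(z_i)|\le7\zeta$. Using $|g_j|\le1$, $\zeta\le1/7$ and $\Lambda=1+\sqrt{L\tau}$, we get
$$|G_{ij}|\le2\ \text{ for all }i,j,\qquad|G_{ij}|\le8\zeta\ \text{ for }i>j,\qquad|G_{jj}|>8\zeta\sqrt{L\tau}.$$
If $k=0$, then $G=0$, which is already a contradiction.

**The rank bound.** For $k\ge1$, apply Lemma A.1 to the columns of $G$. This gives $G_{ij}=\sum_{l\le k}\alpha_{jl}G_{i,j_l}$ with $|\alpha_{jl}|\le2$. Put
$$x_i=\frac{(G_{i,j_l})_l}{2\sqrt k},\qquad y_j=2\sqrt k\,(\alpha_{jl})_l .$$
Then $G_{ij}=x_i^\top y_j$, $\|x_i\|\le1$ and $\|y_j\|\le4k$. Let $\Gamma_j=\lambda_1I+\sum_{i>j}x_ix_i^\top$. We have
$$y_j^\top\Gamma_jy_j\le4\zeta^2+64(L-1)\zeta^2\le64L\zeta^2,$$
and so
$$x_j^\top\Gamma_j^{-1}x_j\ge\frac{G_{jj}^2}{y_j^\top\Gamma_jy_j}>\tau .$$
Lemma A.3(b), applied to the $L$ vectors $x_{L-1},\dots,x_0$, gives $L\le L-1$. This contradiction proves the claim. ∎

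## D Proof of Theorem 5.1

We first show that under (2), with probability at least $1-\delta$,
$$V^*(\rho)-V_{\bar\pi}(\rho)\le150\,\Lambda\sqrt\beta\,\zeta H^2. \tag{10}$$
Let $\eta=60\Lambda\zeta\sqrt\beta$. We may assume $\eta\le1$, since otherwise the right side of (10) exceeds $H$.

### D.1 The final loop

Each estimate uses fresh rollouts, for a policy and a pair that are determined by the past. By Hoeffding's inequality and a union bound over at most $N$ estimates, all estimates are within $\xi$ of their means with probability at least $1-\delta/2$. Call this event $\mathcal E_1$.

In a loop that reaches Probe, let $E$ be the set of states $s$ for which some pair $(s,a)$ is not good, or
$$|f_t(s,a)-q_{\pi_t}(s,a)|>\eta\quad\text{for some }t\text{ and }a .$$
This set is determined before the probe paths are drawn. If one path visits $E$ with probability at least $p^LC^{-3/2}$, then all $n_{\rm probe}$ paths miss it with probability at most $\delta/(2(C+L))$. Let $\mathcal E_2$ be the event that such a miss occurs in no loop. Its probability is at least $1-\delta/2$.

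Assume $\mathcal E_1\cap\mathcal E_2$. By Lemma 5.4, the algorithm ends with a loop in which Probe returns done. By (1), each estimated residual is within $5\Lambda\xi\le5\Lambda\zeta\sqrt\beta$ of the true one. A visit to $E$ would therefore have triggered a test. So no path visited $E$ in this loop, and by $\mathcal E_2$ the hypothesis of Lemma 5.5 holds. Let $B$ be the set that the lemma provides.

### D.2 Analysis of the virtual policies

Consider the MDP in which the agent must follow $\pi_t$ outside $B$ and chooses freely inside $B$. Let $\tilde\pi_t$ be an optimal stationary policy of this MDP, viewed as a policy of the original one. Define
$$\Delta(s)=\frac1K\sum_t\big\langle\pi^*(\cdot|s)-\tilde\pi_t(\cdot|s),\,q_{\tilde\pi_t}(s,\cdot)\big\rangle .$$
For $s\in B$, the policy $\tilde\pi_t$ is greedy with respect to $q_{\tilde\pi_t}(s,\cdot)$, so $\Delta(s)\le0$.

Fix $s\notin B$, where $\tilde\pi_t(\cdot|s)=\pi_t(\cdot|s)$. Let $\sigma_t\propto\exp(\zeta\sum_{j<t}f_j(s,\cdot))$. The distribution $\pi_t(\cdot|s)$ is the expectation of the same softmax after a Monte Carlo error $e\in\mathbb R^{\mathcal A}$ is added to the logits. By (1),
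$$\mathbb E\|e\|_\infty\le\sum_a\mathbb E|e_a|\le\frac{A\cdot4\zeta K\Lambda}{2\sqrt{n_{\rm act}}}\le\zeta .$$
For $q\in[0,1]^{\mathcal A}$, the derivative of $\langle\mathrm{softmax}(x),q\rangle$ in the direction $e$ is the covariance of $e$ and $q$ under $\mathrm{softmax}(x)$. Its absolute value is at most $\|e\|_\infty$. Hence $|\langle\pi_t(\cdot|s)-\sigma_t,q\rangle|\le\zeta$.

Since $s\notin E$, we have $f_t(s,\cdot)\in[-1,2]^{\mathcal A}$. Together with Lemma 5.5, $s\notin E$ also gives $|q_{\tilde\pi_t}(s,a)-f_t(s,a)|\le\eta+8\Lambda\zeta$ for all $a$. By (4),
$$\Delta(s)\le\zeta+2(\eta+8\Lambda\zeta)+\frac1K\sum_t\langle\pi^*(\cdot|s)-\sigma_t,f_t(s,\cdot)\rangle\le140\Lambda\zeta\sqrt\beta .$$
Identity (3) now gives
$$V^*(\rho)-\frac1K\sum_tV_{\tilde\pi_t}(\rho)\le140\Lambda\zeta\sqrt\beta\,H^2 .$$
Finally, $\rho\notin B$, so Lemma 5.5 gives $|V_{\tilde\pi_t}(\rho)-V_{\pi_t}(\rho)|\le8\Lambda\zeta H$ for every $t$. This proves (10).

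### D.3 Costs

The caps in line $(*)$ make the following bounds unconditional.

Let $T_m$ be the largest per-action cost of a policy built on the first $m$ core policies. It is zero for $m=0$. In expectation, a rollout makes $H$ direct queries and fewer than $H$ calls to its policy. Thus
$$T_m\le An_{\rm act}H\sum_{i=1}^m(1+T_{i-1}),$$
and induction gives $1+T_m\le(1+An_{\rm act}H)^m$.

Put $X=(k+1)AH\tau/\zeta$. Each of $L,\Lambda,\beta,K,n_{\rm act}$ and $1/p$ is at most $X^{O(1)}$. The output policies use at most $L-1$ core policies, so the per-action cost is at most $X^{O(L-1)}$.

Training performs at most $Nn_{\rm est}$ top-level rollouts and $(C+L)Ln_{\rm probe}$ hops. Since $C\le(d+1)\log(2+b)X^{O(1)}$, the training cost is at most
$$\mathrm{poly}\big(d,\log(2+b),\log(1/\delta)\big)\,X^{O(L)} .$$
The remaining work consists of feature evaluations, softmax computations and linear systems of dimension at most $d+L$. It obeys a bound of the same form.

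### D.4 Choice of parameters

For (i), take
$$\zeta=c_1\Big(\frac{\kappa}{(k+1)H^2}\Big)^3,\qquad\tau=1/\zeta,$$
where $c_1$ is a small absolute constant. Then $2k\le1/\zeta$, so $D\le4\log(1+\tau)$ and $L\le12k+1$. Moreover, $\Lambda=O(\sqrt{(k+1)/\zeta})$ and $\beta=O((k+1)\log(1/\zeta))$. The right side of (10) is
$$O\big((k+1)H^2\sqrt{\zeta\log(1/\zeta)}\big)=O\big((k+1)H^2\zeta^{1/3}\big),$$
which is at most $\kappa$ when $c_1$ is small enough. Since $C\le(d+1)\log(2+b)\,(2(k+1)H/\kappa)^{O(1)}$, the hypothesis on $\epsilon$ implies (2) when $c_0$ is large enough. The cost bounds follow from D.3.

For (ii), write $C(\zeta)$ for $C$ as a function of $\zeta$. This function is nonincreasing. Put $\zeta_0=(2k+1)\epsilon/H$, and take $\zeta=\zeta_0\sqrt{C(\zeta_0)}$ and $\tau=1$. Then (2) holds. If $\zeta>1/7$, every policy satisfies (10), and we return the uniform policy. Otherwise we run Algorithm 2.

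We have $D\le\log(1+H^2/\epsilon^2)$, so $L-1=O(k\log(2H/\epsilon))$ and $\Lambda\sqrt\beta=\tilde O(k+1)$. Also $C(\zeta_0)=\tilde O(d+k+1)$. Substituting into (10) and D.3 completes the proof. ∎

## E Proof of Theorem 5.2

Run Algorithm 2 as in Theorem 5.1(i), with $\kappa/2$ and $\delta/2$, to obtain $\bar\pi$. We then run Politex on $\phi$ alone, fitting under the state distribution of $\bar\pi$. The benefit of fitting under the comparator's distribution is well known (Kakade and Langford, 2002; Agarwal et al., 2021). Theorem 5.1 makes such a distribution available.

Let $\nu$ be the average of the occupancies $\nu_\pi$ over the components of $\bar\pi$. We can sample from $\nu$ by running a random component from $\rho$ for a geometric time. Put
$$e_0=\epsilon_\phi/H,\qquad\zeta'=\kappa/(16H^2),\qquad K'=\lceil\zeta'^{-2}\log A\rceil .$$
We may assume $e_0\le1/2$, since the claim is trivial otherwise.

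For $t=1,\dots,K'$, let $\sigma_t(a|s)\propto\exp(\zeta'\sum_{j<t}w_j^\top\phi(s,a))$. Draw $n$ fresh states from $\nu$, and estimate $q_{\sigma_t}$ to accuracy $\zeta'$ at these states, for all actions. Let $w_t$ minimize the largest absolute difference between $w^\top\phi$ and these estimates. This is a linear program.

If the estimates are accurate, the value of the program is at most $e_0+\zeta'$. In that case no sampled state belongs to $F_t(w_t)$, where
$$F_t(w)=\Big\{s:\max_a|q_{\sigma_t}(s,a)-w^\top\phi(s,a)|>e_0+2\zeta'\Big\}.$$

We use the following form of the net theorem (Blumer et al., 1989). Suppose that a family of sets has at most $\Pi(j)$ traces on any $j$ points, and that $n\ge8/\theta$. Then the probability that $n$ independent samples miss some member of measure greater than $\theta$ is at most $2\Pi(2n)2^{-\theta n/2}$.

The trace of $F_t(w)$ on $j$ states is determined by the position of $w$ relative to at most $2Aj$ hyperplanes in $\mathbb R^d$. Hence $\Pi(j)\le(4Aj+1)^d$. Take $\theta=\zeta'/K'$. With $n$ and the number of rollouts polynomial in $d,A,H,1/\kappa$ and $\log(1/\delta)$, we obtain $\nu(F_t(w_t))\le\zeta'/K'$ for all $t$, with probability at least $1-\delta/2$.

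On this event, the set $F=\bigcup_tF_t(w_t)$ has $\nu(F)\le\zeta'$. For $s\notin F$, all the values $w_t^\top\phi(s,a)$ lie in $[-1,2]$. By (4), applied with $\zeta'$ and $K'$, every distribution $\sigma$ on $\mathcal A$ satisfies
$$\frac1{K'}\sum_t\langle\sigma-\sigma_t(\cdot|s),q_{\sigma_t}(s,\cdot)\rangle\le3\zeta'+2(e_0+2\zeta').$$
For $s\in F$, the left side is at most $1$.

Let $\bar\sigma$ be the uniform mixture of the $\sigma_t$. Apply (3) to each component of $\bar\pi$ and each $\sigma_t$, and average. This gives
$$V_{\bar\pi}(\rho)-V_{\bar\sigma}(\rho)\le H^2(2e_0+8\zeta')=2\epsilon_\phi H+\kappa/2 .$$
The second phase makes polynomially many queries and calls to components of $\bar\pi$, so the cost bound keeps its form. ∎

## F Proof of Theorem 5.3

**Construction.** Besides $\rho$, there are $k$ *stages* and one *dead* class, each with $N_0$ states. These states receive uniformly random distinct labels. Each state has a secret action, chosen uniformly and independently. Whenever a transition goes to a class, the next state is uniform in that class. Let $\omega=k/(\gamma H)\le1$.

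- Every action at $\rho$ leads to stage $1$.
- In stage $i<k$, the secret action leads to stage $i+1$ with probability $\omega$, and to stage $i$ otherwise.
- In stage $k$, the secret action gives reward $1$ and leads to stage $k$.
- All other actions, and all actions at dead states, lead to the dead class. All other rewards are zero.

Let $\phi(s,a)=\mathbf 1\{s=\rho\}$. Let $\psi_i(s,a)$ indicate that $s$ is in stage $i$ and that $a$ is its secret action. All pairs with $\psi_i=1$ have the same reward and transition law, and so do all pairs at $\rho$. Every other pair has $Q_\pi=0$. Hence Assumption 2 holds with $b=H$ and $\epsilon=0$.

The optimal value in stage $k$ is $H$. Each earlier stage multiplies it by $\gamma\omega/(1-\gamma+\gamma\omega)=k/(k+1)$. The condition $\gamma H\ge1$ gives $\gamma\ge1/2$, so
$$V^*(\rho)=\gamma H\Big(\frac k{k+1}\Big)^{k-1}\ge\frac H6 .$$

Consider the following experiment. Draw the MDP and train the planner. Draw a component of its output and a uniform state $s_1$ of stage $1$, and call the component at $s_1$. The experiment *succeeds* if the call returns the secret action of $s_1$.

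A mixture that returns this action with probability $x$ has value at most $xV^*(\rho)$. Sub-optimality $H/60$ therefore forces $x\ge0.9$. So the experiment succeeds with probability at least $0.81$.

**Reduction to a tree.** Declare failure if training uses more than $200T_0$ queries or the call uses more than $10T$. By Markov's inequality, this lowers the success probability by at most $0.105$.

At most $n_0=200T_0+10T+1$ states are now drawn. The probability that some state is drawn twice is at most $n_0^2/N_0$. Choose $N_0$ so that this is at most $0.005$.

A state drawn for the first time has a fresh secret, and its label is uniform among the unused labels, whatever its class. Up to an error of $0.005$, we may therefore assume that every transition creates a new state, with labels independent of classes and secrets. Sample in advance an infinite sequence of children for each state and action, together with their classes and secrets. The subtree rooted at $s_1$ is then independent of the rest of the tree, of the labels, and of the planner's randomness. In this tree experiment, the success probability is at least $0.7$.

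**Finding a reward.** Define a *null run*, in which every query at $s_1$ or one of its descendants is answered with reward zero. The null run is independent of the classes and secrets in that subtree. In particular, it returns the secret of $s_1$ with probability at most $1/A\le1/2$. The true run agrees with the null run unless one of the null run's queries in the subtree is in fact rewarded.

Such a query is the last of $j\ge1$ actions along a path from $s_1$. It is rewarded only if all $j$ actions are secret and at least $k-1$ of the first $j-1$ transitions advance the stage. The probability of this is at most
$$A^{-j}\binom{j-1}{k-1}\omega^{k-1}\le\frac{\omega^{k-1}}{A(A-1)^{k-1}}=:\chi,$$
because $\binom{j-1}{k-1}(A-1)^{k-1}\le A^{j-1}$ by the binomial theorem.

A union bound over at most $10T$ queries gives $0.7\le\frac12+10T\chi$. Hence $T\ge1/(50\chi)$, which is the stated bound. ∎
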